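# The Price of a Lie in Learning from Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braverman, Livni, Mansour, Moran and Nissim (2026) use equivalence queries to model a system that is deployed and then revised after complaints. They show that if counterexamples come from a known *symmetric* generator, a proper learner needs only $O(d)$ queries on a class of Littlestone dimension $d$. Properness is then essentially free. We ask whether this remains true when some of the feedback is corrupted.

With $C$ corrupted rounds, we show that $3C+O(\sqrt{Cd}+d)$ proper queries suffice. Under bandit feedback with $k$ labels, the bound is $(k+1)C+O(k\sqrt{Cd\log k}+kd\log k)$. Neither learner needs to know $C$. Both bounds are optimal in the leading coefficient and in the order of the other terms, for $C$ up to exponential in $d$ and for prime powers $k$. An improper learner pays only $2$ per corruption under full information. As a result, at corruption rates in $[1/3,1/2)$, proper learning can be exponentially slower than improper learning, even with random counterexamples. The proofs combine a minimax argument for a truncated reward with a chained hierarchy of experts.

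## 1 Introduction

A deployed model is often improved through the errors that its users report. Some reports are wrong, and the process that produces them is never known exactly. A theory of learning from such feedback should say how much damage a bad report can do.

Braverman et al. (2026) study this kind of learning through the equivalence queries of Angluin (1988). They insist that the learner be *proper*, meaning that every deployed hypothesis belongs to the class. Against arbitrary counterexamples this requirement can be very costly. They show that the cost disappears when the counterexample generator is *symmetric*, that is, unchanged by swapping the hypothesis and the target. In their model every response comes from this generator. We let the environment tamper with the responses.

> **Equivalence Queries with Corrupted Feedback**
>
> The learner knows a finite class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and a symmetric generator, but not the target $c\in\mathcal H$. In round $t=1,2,\ldots$:
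>
> - The learner deploys $h_t\in\mathcal H$.
> - The generator draws the *honest response*: acceptance, or a pair $(x,c(x))$ with $h_t(x)\ne c(x)$.
> - The environment sees this and delivers acceptance or any pair $(x_t,y_t)$ with $y_t\neq h_t(x_t)$.
>
> The round is *corrupted* if the two responses differ. The learner sees only the delivered response. The first delivered acceptance ends the interaction, and $T$ denotes the number of rounds.

Two examples with uniformly random counterexamples show what a corruption can do. For singletons, half of the honest responses reveal the target and the other half are almost useless. The environment stalls the learner by *suppressing* the useful half. For parities, it stalls the learner by *forging* as many false counterexamples as there are true ones. In both examples a corruption buys two rounds. Two is also the price paid by improper learners (Cesa-Bianchi et al., 1996; Filmus et al., 2023), so one might expect properness to remain free.

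However, one corruption can suppress a counterexample of the first kind and forge one of the second kind. We show that it then buys three rounds, and that no class or symmetric generator lets it buy more.

**Bandit Feedback.** In this variant a rejection consists of the instance $x_t$ alone, and asserts only that $h_t(x_t)$ is wrong. The environment may deliver any instance. For two labels the variants coincide.

**Overview of our contributions.** We determine the worst-case price of a corruption: $3$ queries under full information and $k+1$ under bandit feedback. We also determine the order of the remaining terms. With no corruptions, our upper bounds reduce to those of Braverman et al.

When corruptions occur at rate $\eta$, the full-information complexity has three phases. It is linear in $d$ for $\eta<1/3$, exponential in $d$ for $1/3\le\eta<1/2$, and not bounded by any function of $d$ for $\eta\geq 1/2$. Finally, we derive an agnostic guarantee for users who report the first error they meet.

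**Organization of the paper.** Section 2 gives the definitions and the results, Section 3 explains the ideas, and Section 4 discusses further related work. Full proofs are in the appendices.

## 2 Main Results

### 2.1 Symmetric Generators and Their Corruptions

Throughout, $\mathcal X$ and $\mathcal Y$ are countable, $\mathcal H$ is finite, and $d=\mathrm{Ldim}(\mathcal H)\ge1$. Here $\mathrm{Ldim}$ is the largest depth of a complete binary tree, with instances at the nodes and distinct labels on sibling edges, in which every branch is realized by a hypothesis.

**Definition (Braverman et al., 2026).** A *generator* assigns to each $h,c\in\mathcal H$ a distribution $\mathrm{CE}(h,c)$ over $\{x:h(x)\ne c(x)\}\cup\{\text{accept}\}$. It may depend on the previously deployed hypotheses. It is *symmetric* if always $\mathrm{CE}(h,c)=\mathrm{CE}(c,h)$.

Two kinds of symmetric generator appear below. A *random counterexample generator* samples from a fixed distribution $\mu$ conditioned on $h(x)\neq c(x)$. An *order-induced generator* samples a sequence of instances and returns its first disagreement, accepting if there is none.

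**Definition (Budget and rate).** An environment has *budget* $C$ if the expected number of corrupted rounds is at most $C$. It has *rate* $\eta$ if each round is corrupted with probability at most $\eta$, given the past and $h_t$.

The environment may see all random choices made so far, and may reject the target itself. If wrong hypotheses are never accepted, as in all our lower bounds, then termination means exact identification.

**Example (A misspecified generator).** Suppose the actual feedback is within total variation distance $\eta$ of the feedback the learner expects. By maximal coupling, this is an environment of rate $\eta$. The definition therefore covers wrong labels, an inaccurate estimate of $\mu$, and departures from symmetry.

### 2.2 Statement of Results

Below, $d_0$ and all implicit constants are absolute. Lower bounds hold for the worst target.

> **Theorem 1 (Full information).** For every $\mathcal H$ and every symmetric generator, there is a proper learning rule such that, for every target, every $C$ and every environment of budget $C$,
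> $$\mathbb E[T]\le 3C+O\big(\sqrt{Cd}+d\big).$$
> Conversely, let $d\ge d_0$ and let $0\le C\le 2^{d/10}$ be an integer. There are a binary class of Littlestone dimension $d$, a random counterexample generator, and an environment that never corrupts more than $C$ rounds, against which every proper learning rule has
> $$\mathbb E[T]\ge 3C+\Omega\big(\sqrt{Cd}+d\big).$$

For $C=0$, bounds for random counterexamples were proved by Angluin and Dohrn (2017), Bhatia (2021) and Chase, Freitag and Reyzin (2024), and for symmetric generators by Braverman et al. For improper learners and binary labels, Filmus et al. (2023) proved the bound $2C+O(\sqrt{Cd}+d)$.

Without symmetry, the price of a lie depends on the class. Alon, Moran and Moran (2026) show that properly learning a ranking of $n$ items from arbitrary counterexamples, $C$ of them false, takes $\Theta(n\log n+nC)$ queries. By Theorem 1, the coefficient of $C$ falls from order $n$ to $3$ when the honest counterexamples are symmetric.

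> **Theorem 2 (Bandit feedback).** Let $|\mathcal Y|=k$. For every $\mathcal H$ and every symmetric generator, there is a proper learning rule such that, for every target, every $C$ and every environment of budget $C$,
> $$\mathbb E[T]\le (k+1)C+O\big(k\sqrt{Cd\log k}+kd\log k\big).$$
> Conversely, if $k$ is a prime power, $d\ge d_0$ and $0\le C\le k^{d/10}$ is an integer, then the same expression with $\Omega$ in place of $O$ is a lower bound, in the sense of Theorem 1, for a class with $k$ labels.

For other $k$, our lower bound holds without the factors $\log k$, provided $d\ge d_0\log_2k$ and $C\le2^{d/10}$. So the coefficient $k+1$ is optimal for every $k$.

Next, let $Q(d,\eta)$ be the optimal expected number of proper queries at rate $\eta$, in the worst case over classes of Littlestone dimension at most $d$ and symmetric generators.

> **Theorem 3 (Three phases).** Under full information:
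>
> 1. If $\eta=(1-\gamma)/3$ with $0<\gamma\le 1$, then $Q(d,\eta)=O(d/\gamma^2)$. This is tight for $d\ge d_0$ and $\gamma\ge2^{-d/10}$.
> 2. If $\eta=1/2-\varepsilon\in[1/3,1/2)$, then $\frac12\max\{2,\frac1{8\varepsilon}\}^d\le Q(d,\eta)\le 2(d+1)\varepsilon^{-d}$.
> 3. If $\eta\ge1/2$, then $Q(d,\eta)=\infty$.
>
> Under bandit feedback with a prime power $k$, the first transition is at $1/(k+1)$. For $\eta=(1-\gamma)/(k+1)$, the complexity is $O(dk\log k/\gamma^2)$, which is tight for $d\ge d_0$ and $\gamma\ge k^{-d/10}$. For $\eta=1/2-\varepsilon\in[1/(k+1),1/2)$, it lies between $k^d/2$ and $2(d+1)(k/\varepsilon)^d$.

All these lower bounds use random counterexamples. An improper learner with full information needs only $O(d/\varepsilon^2)$ queries, so the second phase separates proper from improper learning exponentially.

It matters that the environment chooses which responses to replace. If it gets control only in rounds selected by independent coins of bias $1/2-\varepsilon$, our proper learner also needs only $O(d/\varepsilon^2)$ queries. Appendix C proves both remarks.

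**Learning without a target.** Fix a known distribution over sequences of instances. In each round a user draws a fresh sequence, labels it arbitrarily, and reports the first labeled example that $h_t$ gets wrong. The user accepts if there is none. Say that $h^\star$ *outlasts* $h_t$ if there is a report and $h^\star$ is correct up to and including the reported example. Let $W_n(h^\star)$ count the rounds, among the first $n$, in which this happens.

If the distribution of labeled sequences were fixed and known, the learner could deploy a maximal lottery (Fishburn, 1984), which no hypothesis outlasts with probability above $1/2$. Reports alone do not let a learner approach this benchmark quickly.

> **Theorem 4 (Agnostic users).** The learner of Theorem 1 satisfies $\mathbb E[W_n(h^\star)]\le\frac23n+O(\sqrt{dn})$ for every $h^\star\in\mathcal H$ and every $n$.
>
> Conversely, for every $d$ there are a binary class of Littlestone dimension $d$ and a sequence distribution on which every proper learner can be forced to have $\mathbb E[W_n(h^\star)]\ge\frac23n(1-n2^{-d})$ for some $h^\star$. If the labeled sequences must be i.i.d. and independent of the deployed hypotheses, the same holds with $33/50$ in place of $2/3$.

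**Future Research.** For i.i.d. users, we do not know where the optimal constant lies between $0.66$ and $2/3$. Our lower bounds use particular classes, and it would be useful to know which classes keep the price at $2$. We also leave open the exact price for budgets beyond the ranges in Theorems 1 and 2.

## 3 Proof Overview

### 3.1 Upper Bounds

The learner maintains a forecast $p_x$ of the label of every instance $x$. A true counterexample $x$ to $h$ earns the score
$$\min\Big\{2,\ \frac{p_x(h(x))}{p_x(c(x))}\Big\}.$$
A false one earns $-m$, where $m=1$ under full information and $m=k-1$ under bandit feedback. The untruncated ratio appears in the bandit algorithm of Braverman et al. Truncating a ratio for robustness goes back to Huber (1965).

Swapping $h$ and $c$ inverts the ratio, so the two scores sum to at least $2$. No smaller cap has this property. The minimax argument of Braverman et al. then gives a proper query whose honest response has expected score at least $1$. A corruption removes at most $m+2$, so the expected total score is at least $\mathbb E[T]-(m+2)C$. It remains to choose forecasts that keep the total score small.

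**Full Information.** The score is at most a bounded multiple of the forecaster's regret on the reported example. Subsampling absorbs the multiplier, so an optimal online learner can be used as a black box.

**Bandit Feedback.** Here the scores range over an interval of length $k+1$, but only lies have large absolute value. We need a regret bound that depends on the squared scores of the target and loses no logarithm of the horizon. We obtain it from a hierarchy of experts. Coarse experts rarely update and receive a small learning rate. Finer experts correct them at larger learning rates.

### 3.2 Lower Bounds

Take the class of parities, and give each hypothesis a private point that it alone labels $1$. Choose $\mu$ so that an honest counterexample is equally likely to be the private point of $h$, the private point of $c$, or a vector on which they disagree.

The environment replaces the private point of $c$ by a random vector on which $h$ and $c$ *agree*. The learner now sees its own private point or a uniformly random vector. Corrupting a third of the rounds has removed all information about $c$, except that $c\ne h$. Perturbing $\mu$ gives the second-order term, and linear functions over $\mathbb F_k$ give the bandit bound.

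## 4 Additional Related Work

Online learning with a bounded number of lies was studied by Cesa-Bianchi et al. (1996), Auer and Long (1999) and Filmus et al. (2023, 2024), the last under bandit feedback. Their deterministic learners correspond to improper equivalence queries. Randomized proper online learners (Hanneke, Livni and Moran, 2021) do not directly apply here, because a counterexample depends on the hypothesis actually drawn. Emamjomeh-Zadeh and Kempe (2017) treat noisy interactive learning when feedback follows shortest paths in a graph of models.

Our corruption model resembles the nasty noise of Bshouty, Eiron and Kushilevitz (2002). In PAC learning, Blanc (2026) shows that optimal error under malicious noise requires improper learners. Searching with lies also has a threshold at $1/3$ (Spencer and Winkler, 1992), but there it comes from the liar's freedom to schedule a global budget. Ours holds for a per-round rate and comes from properness.

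## Appendix A. Proof of Theorem 1

### A.1 Upper Bound

The first two lemmas serve both feedback models. Put $m=1$ for full information and $m=k-1$ for bandit feedback.

**The score.** A *forecast* $p$ assigns a distribution $p_x$ over $\mathcal Y$ to every instance $x$. For labels $i\ne j$, let $r_x(i,j)=\min\{2,p_x(i)/p_x(j)\}$, with $r_x(i,j)=2$ when $p_x(j)=0$. Then
$$0\le r_x(i,j)\le2,\qquad r_x(i,j)+r_x(j,i)\ge2,\qquad p_x(j)\,r_x(i,j)\le p_x(i).\tag{1}$$
The middle inequality is clear if either term equals $2$, and otherwise it is $u+1/u\ge2$.

A rejection is *truthful* if its assertion about $c$ is correct, and is a *lie* otherwise. The *score* of a response to $h$ is $2$ for acceptance, $r_x(h(x),c(x))$ for a truthful rejection at $x$, and $-m$ for a lie.

**Lemma 5.** For every forecast there is a distribution over $\mathcal H$ such that, for every target, the honest response to a hypothesis drawn from it has expected score at least $1$.

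*Proof.* Let $G(h,c)$ be the expected score of the honest response. Symmetry and (1) give $G(h,c)+G(c,h)\ge2$ for all $h,c$. Extending $G$ bilinearly, we get $G(q,q)\ge1$ for every distribution $q$ over $\mathcal H$. Hence $\min_q\max_{q'}G(q',q)\ge1$, and the minimax theorem for finite games gives the claim. ∎

**Epochs.** Fix an integer $D\ge1$. Epoch $J=0,1,\ldots$ lasts $n=16^JD$ rounds, unless the interaction ends sooner. Each epoch uses a new forecaster. In every round, $h_t$ is drawn according to Lemma 5 for the current forecast.

Condition on the past at the start of an epoch. Let $\tau$ be its number of rounds, $\kappa$ its number of corruptions, and $S$ the total score of its delivered rejections. Scores lie in $[-m,2]$, and at most one acceptance is delivered. Summing Lemma 5 over the rounds gives
$$\mathbb E[\tau]\le(m+2)\,\mathbb E[\kappa]+\mathbb E[S]+2.\tag{2}$$

**Lemma 6.** Suppose that every epoch satisfies, conditionally on its past,
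$$\mathbb E[\tau]\le\rho\,\mathbb E[\kappa]+O(\sqrt{nD}).\tag{3}$$
Then $\mathbb E[T]\le\rho C+O(\sqrt{\rho CD}+D)$ against budget $C$, and $\mathbb E[T]=O(D/\gamma^2)$ against rate $(1-\gamma)/\rho$.

*Proof.* Truncate after a fixed number of epochs, and let $T'$ and $C'$ count the rounds and corruptions. The last epoch reached has $n\le\max\{D,16T'\}$. Epoch lengths grow geometrically, so the sum of $\sqrt{nD}$ over the epochs reached is $O(\sqrt{T'D}+D)$. Put $z=\mathbb E[T']<\infty$. Summing (3) and using Jensen's inequality gives
$$z\le\rho\,\mathbb E[C']+O(\sqrt{zD}+D).$$

If $\mathbb E[C']\le C$, this implies $z=O(\rho C+D)$. Substituting into the square root gives the first bound. At rate $(1-\gamma)/\rho$, we have $\rho\,\mathbb E[C']\le(1-\gamma)z$, which gives the second. Monotone convergence removes the truncation. ∎

We use the following regret bound. It is due to Alon et al. (2021) for binary labels and to Ashkezari and Ben-David (2026, Theorem 2.2) for arbitrary labels.

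**Fact 7.** For every $\mathcal H$ and $n$, there is a rule mapping the examples seen so far to a forecast $p^t$ such that, for every sequence $(x_t,y_t)_{t\le n}$ and every $c\in\mathcal H$,
$$\sum_{t}\big(\mathbf 1[c(x_t)=y_t]-p^t_{x_t}(y_t)\big)\le O(\sqrt{dn}).$$

The bound also holds for shorter sequences, since padding with examples labeled by $c$ adds nonnegative terms.

> **Algorithm: Full Information.** Set $D=d$. In each epoch, start the rule of Fact 7 with horizon $n$, and repeat:
>
> 1. Deploy $h_t$ drawn according to Lemma 5 for the current forecast $p$.
> 2. On receiving $(x_t,y_t)$, put $u_t=p_{x_t}(y_t)$ and $s_t=\min\{2/(1-u_t),\,1/u_t\}$. Division by zero gives $\infty$.
> 3. Pass $(x_t,y_t)$ to the forecaster with probability $s_t/3$.

We have $s_t\le3$, by considering $u_t\le1/3$ and $u_t\ge1/3$ separately. We claim that the score of a rejection is at most
$$s_t\big(\mathbf 1[c(x_t)=y_t]-u_t\big).$$
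For a truthful rejection this expression equals $\min\{2,(1-u_t)/u_t\}$, and $p_{x_t}(h_t(x_t))\le1-u_t$. For a lie it equals $-s_tu_t\ge-1$. This proves the claim.

Therefore $\mathbb E[S]$ is at most three times the expectation of the sum in Fact 7, taken over the examples that were passed on. So $\mathbb E[S]\le O(\sqrt{dn})$. Now (2) gives (3) with $\rho=3$, and Lemma 6 completes the proof. ∎

### A.2 Lower Bound

The feedback models coincide for two labels, so this is the case $k=2$ of Appendix B.2.

## Appendix B. Proof of Theorem 2

### B.1 Upper Bound

Consider the following forecasting game of bounded length. In step $t$, the forecaster publishes a forecast $p^t$. An opponent, who sees everything so far, either stops the game or chooses an instance $x_t$ and a function $g_t:\mathcal Y\to[-1,1]$. Let $\nu$ be the number of completed steps.

**Lemma 8.** Let $|\mathcal Y|=k$ and $\delta=4^{-J}$ for an integer $J\ge0$. There is a randomized forecaster such that, for every opponent and every fixed $c\in\mathcal H$,
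$$\mathbb E\sum_{t\le\nu}\Big(g_t(c(x_t))-\langle p^t_{x_t},g_t\rangle\Big)\le O\Big(\delta\,\mathbb E\sum_{t\le\nu}g_t(c(x_t))^2+\frac{\delta\,\mathbb E[\nu]}k+\frac{d\log k}\delta\Big).$$

The experts in the proof are those of Ben-David et al. (2009). Updating them on random subsamples at several scales is an idea of Alon et al. (2021). We aggregate them hierarchically, as in Cesa-Bianchi et al. (2017), with second-order penalties in the spirit of Cesa-Bianchi et al. (2007).

*Proof.* For $V\subseteq\mathcal H$, write $V_{x\to y}=\{h\in V:h(x)=y\}$. Let $\mathrm{SOA}_V(x)$ be a label maximizing $\mathrm{Ldim}(V_{x\to y})$, where $\mathrm{Ldim}(\emptyset)=-1$. At most one label preserves the dimension of a nonempty $V$. Hence (Littlestone, 1988)
$$c\in V\text{ and }\mathrm{SOA}_V(x)\ne c(x)\quad\Longrightarrow\quad \mathrm{Ldim}(V_{x\to c(x)})<\mathrm{Ldim}(V).\tag{4}$$
We use levels $j=0,\ldots,J$, with parameters
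$$\lambda_j=4^j\delta/20,\qquad\alpha_j=16^j\delta^2,\qquad\beta_j=16^{-j}/k.$$

**Experts.** After $t$ steps, an *expert* is a string $a\in(\mathcal Y\cup\{*\})^t$. It predicts with $\mathrm{SOA}_V$, where $V$ is the set of hypotheses satisfying $h(x_s)=a(s)$ whenever $a(s)\ne*$.

Level $j$ keeps a distribution $\pi_j$ over experts, initially concentrated on the empty string. At the end of each step, level $j$ *marks* the step with probability $\alpha_j$, using a fresh coin. If the step is unmarked, every string is extended by $*$. If it is marked, every string passes a fraction $1-\beta_j$ of its mass to its extension by $*$, and a fraction $\beta_j/k$ to its extension by each label.

**The forecast.** A *chain* is a tuple $(a_0,\ldots,a_J)$ of experts. In step $t$, let $Z_j$ be the value of $g_t$ at the prediction of $a_j$ on $x_t$, and put $Z_{-1}=0$. The chain earns $Z_J-P_J$, where
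$$P_j=8\sum_{i=0}^{j}\lambda_i(Z_i-Z_{i-1})^2.$$
Let $F_J(a_0,\ldots,a_J)$ be the chain's total earnings so far. For $j=J,\ldots,0$, define
$$F_{j-1}(a_0,\ldots,a_{j-1})=\frac1{\lambda_j}\ln\mathbb E_{a_j\sim\pi_j}\exp\big(\lambda_jF_j(a_0,\ldots,a_j)\big).$$
The potential is $\Phi=F_{-1}$, which is initially $0$. Define a distribution $q$ over chains by
$$q(a_j\mid a_{<j})=\pi_j(a_j)\exp\big(\lambda_j(F_j-F_{j-1})\big).$$
The forecast $p_x$ is the law, under $q$, of the prediction of $a_J$ on $x$.

**The potential grows by at most $\langle p^t_{x_t},g_t\rangle$.** Extending the strings does not change $\Phi$, since past earnings do not depend on the new symbols. Let $R_j$ be the increase of $F_j$ caused by the earnings of step $t$. Then
$$R_J=Z_J-P_J,\qquad R_{j-1}=\frac1{\lambda_j}\ln\mathbb E_q\big[e^{\lambda_jR_j}\mid a_{<j}\big].$$
We show by downward induction that, for $j=J,\ldots,-1$,
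$$R_j\le\mathbb E_q\big[Z_J-2\lambda_{j+1}(Z_J-Z_j)^2\mid a_{\le j}\big]-P_j.\tag{5}$$

For $j=J$ this is an equality. Assume it for some $j\ge0$, and put $\Delta=Z_J-Z_{j-1}$. We have $2\lambda_{j+1}=8\lambda_j$ and $(Z_J-Z_j)^2+(Z_j-Z_{j-1})^2\ge\Delta^2/2$. Hence
$$R_j\le Z_{j-1}-P_{j-1}+\mathbb E_q\big[\Delta-4\lambda_j\Delta^2\mid a_{\le j}\big].$$
Let $v=\lambda_j\Delta$, so that $|v|\le1/10$. The inequality $e^w\le1+w+w^2$, valid for $w\le1$, gives
$$e^{v-4v^2}\le1+v-4v^2+v^2(1-4v)^2\le1+v-2v^2.$$
By Jensen's inequality and $\ln(1+w)\le w$,
$$\begin{aligned}R_{j-1}&\le Z_{j-1}-P_{j-1}+\lambda_j^{-1}\ln\mathbb E_q\big[e^{v-4v^2}\mid a_{<j}\big]\\&\le Z_{j-1}-P_{j-1}+\mathbb E_q\big[\Delta-2\lambda_j\Delta^2\mid a_{<j}\big].\end{aligned}$$
This is (5) for $j-1$. At $j=-1$, (5) gives $R_{-1}\le\mathbb E_q[Z_J]=\langle p^t_{x_t},g_t\rangle$.

**A chain that follows $c$.** Let $a_j^\star$ append $c(x_t)$ when it predicts $c(x_t)$ wrongly and level $j$ marks the step. Otherwise it appends $*$. By (4), it appends at most $d$ labels. Each of its $M_j$ errors is marked with probability $\alpha_j$, so $\mathbb E[M_j]\le d/\alpha_j$. Level $j$ marks $\alpha_j\mathbb E[\nu]$ steps in expectation, and $\beta_j\le1/2$. Therefore
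$$\mathbb E\ln\frac1{\pi_j(a_j^\star)}\le2\alpha_j\beta_j\,\mathbb E[\nu]+d\ln\frac k{\beta_j}.$$

Let $I_j$ indicate an error of $a_j^\star$ in step $t$. For this chain,
$$Z_J\ge g_t(c(x_t))-2I_J,\qquad Z_0^2\le g_t(c(x_t))^2+I_0,\qquad (Z_j-Z_{j-1})^2\le4(I_j+I_{j-1})\quad(j\ge1).$$
Its total earnings thus satisfy
$$F_J(a_0^\star,\ldots,a_J^\star)\ge\sum_tg_t(c(x_t))-8\lambda_0\sum_tg_t(c(x_t))^2-2M_J-160\sum_j\lambda_jM_j.$$
Keeping one term in each expectation that defines $\Phi$ gives
$$\sum_t\langle p^t_{x_t},g_t\rangle\ge\Phi\ge F_J(a_0^\star,\ldots,a_J^\star)-\sum_j\frac1{\lambda_j}\ln\frac1{\pi_j(a_j^\star)}.$$
Take expectations and substitute the parameters, noting that $\alpha_J=1$. The left side of the lemma is then at most
$$\frac{2\delta}5\,\mathbb E\sum_tg_t(c(x_t))^2+2d+\sum_{j=0}^J4^{-j}\Big(\frac{8d}\delta+\frac{40\,\delta\,\mathbb E[\nu]}k+\frac{20\,d\ln(16^jk^2)}\delta\Big).$$
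Summing the series proves the lemma. ∎

> **Algorithm: Bandit Feedback.** Set $D=\lceil kd\ln k\rceil$. In epoch $J$, start the forecaster of Lemma 8 with $\delta=4^{-J}=\sqrt{D/n}$, and repeat:
>
> 1. Deploy $h_t$ drawn according to Lemma 5 for the current forecast.
> 2. On receiving $x_t$, put $i=h_t(x_t)$. Define $g_t(i)=-(k-1)/k$, and $g_t(j)=r_{x_t}(i,j)/k$ for $j\ne i$.
> 3. Pass $(x_t,g_t)$ to the forecaster.

The values of $g_t$ lie in $[-1,1]$, and the last inequality in (1) gives $\langle p^t_{x_t},g_t\rangle\le0$. The score of the rejection is $k\,g_t(c(x_t))$. Moreover, $g_t(c(x_t))^2$ is at most $4/k^2$ for a truthful rejection and at most $1$ for a lie. Every lie is a corruption, so Lemma 8 yields
$$\mathbb E[S]\le O\big(\delta\,\mathbb E[\tau]+\delta k\,\mathbb E[\kappa]+D/\delta\big).$$

If $k\,\mathbb E[\kappa]>n$, then (3) holds trivially with $\rho=k+1$, because $\tau\le n$. Otherwise $\mathbb E[S]\le O(\delta n+D/\delta)=O(\sqrt{nD})$, and (3) follows from (2). Lemma 6 completes the proof. ∎

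### B.2 Lower Bound

**Lemma 9.** Let $c$ be uniform in a class of size $N$, and let $T^\star$ be the first round in which a proper learner deploys $c$. Suppose that, given the past, the response to any $h\ne c$ is a rejection with law $P_{h,c}$. Suppose also that there are laws $P_h$ over rejections with $\chi^2(P_{h,c}\,\|\,P_h)\le\xi$ for all $h\neq c$. Then
$$\Pr[T^\star\le n]\le\sqrt{e^{n\xi}\,n/N}.$$
If $\xi=0$, then $\Pr[T^\star\le n]\le n/N$ and $\mathbb E[T^\star]\ge N/2$.

*Proof.* Answer the query $c$ according to $P_c$ and let the interaction continue. This does not change $T^\star$. Compare with the reference process that answers every $h$ according to $P_h$. There the transcript is independent of $c$, so $T^\star\le n$ has probability at most $n/N$. This proves the claims for $\xi=0$.

In general, the likelihood ratio of the first $n$ rounds has second moment at most $(1+\xi)^n$ under the reference process. Apply the Cauchy–Schwarz inequality. ∎

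**The class.** We add private points to the linear class used by Long (2020), Geneson (2021) and Braverman et al. If $k$ is a prime power, let $\mathcal Y=\mathbb F_k$ and $A=\mathbb F_k^d$. Otherwise let $\mathcal Y=\mathbb Z_k$ and $A=\{0,1\}^d$. Put $N=|A|$, and assume $N\ge k^{d_0}$ wherever we estimate powers of $N$.

The domain consists of the vectors $x\in\mathcal Y^d$ and a private point $e_h$ for each hypothesis $h$. The hypothesis indexed by $a\in A$ maps $x$ to $\langle a,x\rangle$, its own private point to $1$, and all other private points to $0$. Any two hypotheses agree on exactly a $1/k$ fraction of the vectors.

The Littlestone dimension is at least $d$, as the unit vectors show. If $N=2^d$, it is at most $\log_2N=d$. In the field case, suppose an instance takes two different labels on a subset of $A$. Then one of the two corresponding parts has smaller affine dimension than the subset. So the Littlestone dimension is again at most $d$.

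**The environment.** Fix $\gamma\in[0,1]$ and put $\eta=(1-\gamma)/(k+1)$. Before normalization, $\mu$ gives weight $\eta$ to each private point and spreads weight $(1-2\eta)k/(k-1)$ evenly over the vectors. For $h\neq c$, the honest response is $e_h$ with probability $\eta$, is $e_c$ with probability $\eta$, and is otherwise a uniform vector on which $h$ and $c$ disagree. The environment replaces $e_c$ by a uniform vector on which they agree. It has rate $\eta$.

Let $P_h$ return $e_h$ with probability $\eta$ and a uniform vector otherwise. The ratio $P_{h,c}/P_h$ equals $1$ at $e_h$. It equals $1-\frac\gamma{1-\eta}$ on agreements and $1+\frac\gamma{(k-1)(1-\eta)}$ on disagreements. Thus
$$\chi^2(P_{h,c}\,\|\,P_h)=\frac{\gamma^2}{(k-1)(1-\eta)}\le\frac{3\gamma^2}k=:\xi.\tag{6}$$

Put $B=k\ln N$. For $\gamma\ge N^{-1/10}$, take $n=\lfloor B/(15\gamma^2)\rfloor$. Then $e^{n\xi}\le N^{1/5}$ and $n\le N^{2/5}$. Lemma 9 gives $\Pr[T^\star\le n]\le N^{-1/5}\le1/2$, and so
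$$\mathbb E[T^\star]\ge\frac B{40\gamma^2}.\tag{7}$$

**Imposing the budget.** Let $C\le N^{1/10}$ and $L=(k+1)(C+1)$. We show that
$$\mathbb E[T]\ge(k+1)C+\Omega\big(\sqrt{LB}+B\big),$$
which is the required bound.

*Case 1: $L\le B/80$.* Take $\gamma=1$, so that nothing is corrupted. By (7), $\mathbb E[T]\ge L+B/80$. Since $\sqrt{LB}\le B$, this suffices.

*Case 2: $L>B/80$.* Take $\gamma=\frac1{18}\sqrt{B/L}<\frac12$, and let the environment become honest after $C$ corruptions. Generate the events "the honest response is $e_c$" from independent coins of bias $\eta$, and let $\theta$ be the time of the $(C+1)$st head. Then $T\ge\min\{T^\star,\theta\}$, where $T^\star$ refers to the environment with no budget. We have
$$L(1+\gamma)\le\mathbb E[\theta]=\frac L{1-\gamma}\le2L,\qquad\mathrm{Var}(\theta)\le\frac{\mathbb E[\theta]}\eta.$$

Take $n=4L\le N^{1/5}$. Then $e^{n\xi}\le N^{1/5}$, so Lemma 9 gives $n\Pr[T^\star\le n]\le1$. Using $(u-b)_+\le u^2/(4b)$ for $b>0$, we also get
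$$\mathbb E(\theta-n)_+\le\frac{\mathrm{Var}(\theta)}{4(n-\mathbb E[\theta])}\le\frac1{4\eta}\le\frac{k+1}2.$$
Consequently,
$$\mathbb E[T]\ge\mathbb E\min\{\theta,n\}-n\Pr[T^\star\le n]\ge L(1+\gamma)-\frac{k+1}2-1\ge(k+1)C+\frac{\sqrt{LB}}{18}.$$
In this case $\sqrt{LB}\ge B/9$, which finishes the proof. ∎

## Appendix C. Proof of Theorem 3

**Below the first threshold.** We proved (3) with $\rho=3$ under full information and with $\rho=k+1$ under bandit feedback. Lemma 6 gives the upper bounds, and (7) gives the lower bounds.

**Between the thresholds: upper bound.** The learner makes repeated attempts of $d+1$ rounds, each starting from $V=\mathcal H$. In each of the first $d$ rounds, it applies Lemma 5 to the forecast concentrated on $\mathrm{SOA}_V$. After a rejection it replaces $V$ by $V_{x_t\to y}$. Here $y$ is the reported label or, under bandit feedback, a uniformly random label other than $h_t(x_t)$. In the last round it deploys a member of $V$, or any hypothesis if $V$ is empty.

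For this forecast, an honest response scores $2$ if it is an acceptance or an error of $\mathrm{SOA}_V$, and scores $0$ otherwise. The former therefore has probability at least $1/2$. So with conditional probability at least $\varepsilon/m$, a round either ends the interaction or updates $V$ with the true label at an error of $\mathrm{SOA}_V$.

By (4), $d$ such updates leave $V=\{c\}$, and $c$ is then accepted with probability at least $1/2$. Each attempt succeeds with probability at least $\frac12(\varepsilon/m)^d$. Hence $\mathbb E[T]\le2(d+1)(m/\varepsilon)^d$.

**Between the thresholds: lower bound.** Setting $\gamma=0$ in (6) and applying Lemma 9 gives the bounds $2^d/2$ and $k^d/2$, for every $d\geq1$. It remains to prove the bound $\frac12(8\varepsilon)^{-d}$ when $\varepsilon\le1/16$.

Choose a power of two $q$ with $1/(8\varepsilon)<q\le1/(4\varepsilon)$, so that $q\ge4$. For $a\in\mathbb F_q^d$, define $h_a(u,s)=\mathbf 1[\langle a,u\rangle=s]$ on $\mathbb F_q^d\times\mathbb F_q$, and let $\mu$ be uniform. The affine dimension argument of Appendix B.2 shows that the Littlestone dimension is at most $d$. Under $\mu$, the labels of two distinct hypotheses are independent bits of mean $1/q$.

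Let $P_h$ be uniform on $\{h=1\}$ with probability $\frac q{2(q-1)}$, and uniform on $\{h=0\}$ otherwise. It gives mass $\frac12$ to $\{h=1,c=0\}$ and mass $\frac{q-2}{2q(q-1)}\ge\frac1{4q}$ to $\{h=0,c=1\}$. The honest law gives mass $\frac12$ to each set, and both laws are uniform within each set. Their total variation distance is therefore at most $\frac12-\frac1{4q}\le\eta$. An environment of rate $\eta$ can thus deliver $P_h$, and Lemma 9 gives $\mathbb E[T]\ge q^d/2$.

**From rate $1/2$ on.** Take $N$ singletons with uniform $\mu$, and always report the positive point of a wrong hypothesis. This environment has rate $1/2$, and the class has Littlestone dimension $1$. Lemma 9 gives $\mathbb E[T]\ge N/2$, where $N$ is arbitrary. ∎

**The remarks after Theorem 3.** An improper learner can deploy $x\mapsto\arg\max_yp_x(y)$ and pass every example to the rule of Fact 7. Each rejection has $p_{x_t}(y_t)\le1/2$, so $(\tau-1)/2-\kappa\le O(\sqrt{dn})$. This is (3) with $\rho=2$.

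If independent coins of bias $\eta$ select the corruptible rounds, our proper learner has expected score at least $(1-\eta)-\eta$ per round. This again gives (3) with $\rho=2$, where $\kappa$ now counts the selected rounds. In both cases Lemma 6 gives $O(d/\varepsilon^2)$.

## Appendix D. Proof of Theorem 4

### D.1 Upper Bound

Run the learner of Theorem 1 with the order-induced generator of the known sequence distribution. For the analysis, regard $h^\star$ as the target and the user's report as the delivered response. Let the environment accept in round $n+1$ if the interaction lasts that long.

If $h^\star$ outlasts $h_t$, the report is the first disagreement between $h_t$ and $h^\star$, and it carries the label of $h^\star$. Such a round is not corrupted. So there are at most $T-W_n(h^\star)$ corruptions, and Theorem 1 gives
$$\mathbb E[T]\le3\big(\mathbb E[T]-\mathbb E[W_n(h^\star)]\big)+O(\sqrt{dn}+d).$$
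Since $T\le n+1$, the claim follows for $n\ge d$. For $n<d$, use $W_n(h^\star)\le n\le\sqrt{dn}$. ∎

### D.2 Lower Bound

In both constructions, $h^\star$ is uniform in a class of size $N=2^d$. The law of the report on $h\ne h^\star$ does not depend on $h^\star$, and $h^\star$ outlasts $h$ with a fixed probability $w$. Lemma 9 then gives
$$\mathbb E[W_n(h^\star)]\ge w\sum_{t\le n}\Pr[T^\star>t]\ge wn(1-n/N).$$

**Arbitrary labels.** Use the class and the distribution $\mu$ of Appendix B.2 with $k=2$ and $\gamma=0$. Sequences are infinite and i.i.d. from $\mu$. The user labels by $h^\star$, unless the first disagreement between $h$ and $h^\star$ is $e_{h^\star}$. In that case the user labels by $h$, but flips the label of the first later vector on which $h$ and $h^\star$ agree. The report has law $P_h$, and $w=2/3$.

**I.i.d. labeled sequences.** Identify the class with $[N]$. The instances are the private points $e_g$ and the vectors $v\in\{0,1\}^N$, where $g(v)=v_g$. This class has Littlestone dimension $d$. Write $v^{\oplus g}$ for $v$ with coordinate $g$ flipped.

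Draw independently a uniform vector $v$, a uniform ordering of $[N]$, and a set $U$ containing each $g$ independently with probability $1/5$. The sequence has four blocks, each following the ordering:

1. $e_g$, for each $g\in U$;
2. $v$;
3. $v^{\oplus g}$, for each $g\in U$;
4. $e_g$ followed by $v$, for each $g\notin U$.

Every private point is labeled $0$. A vector receives the label given by $h^\star$ if it comes before $e_{h^\star}$, and the opposite label otherwise. These labels do not depend on the deployed hypothesis. For $h\ne h^\star$, the outcomes are as follows.

| Event | Probability | Report | $h^\star$ outlasts $h$ |
|---|---|---|---|
| $h\in U$; $e_h$ precedes $e_{h^\star}$ | $9/50$ | $e_h$ | yes |
| $h\in U$; $e_{h^\star}$ precedes $e_h$ | $1/50$ | $e_h$ | no |
| $h,h^\star\notin U$; $v_h\ne v_{h^\star}$ | $16/50$ | $v$ | yes |
| $h,h^\star\notin U$; $v_h=v_{h^\star}$; $e_h$ first | $8/50$ | $e_h$ | yes |
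| $h,h^\star\notin U$; $v_h=v_{h^\star}$; $e_{h^\star}$ first | $8/50$ | $v$ | no |
| $h\notin U$, $h^\star\in U$; $v_h=v_{h^\star}$ | $4/50$ | $v$ | no |
| $h\notin U$, $h^\star\in U$; $v_h\ne v_{h^\star}$ | $4/50$ | $v^{\oplus h^\star}$ | no |

In the third row, the report is uniform among the vectors on which $h$ and $h^\star$ disagree. In each of the last three rows, it is uniform among those on which they agree. Both groups have total probability $16/50$. So the report is $e_h$ with probability $18/50$ and a uniform vector otherwise, whatever $h^\star$ is. Finally, $w=(9+16+8)/50=33/50$. ∎
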